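\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\LARGE \bf Decentralized Stability Certificates in Lossless IBR Grids:\\ Local Droop Retuning and the Cost of Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Decentralized stability certificates for grids of inverter-based resources (IBRs) may demand stiffer voltage control than stability requires. We measure this excess by the total increase of the inverse voltage droop gains at a fixed network state. The model has a droop-controlled inverter at every bus and lossless quasi-stationary lines with angles below $90^\circ$. We extend the line-wise certificate of Wang et al.\ to overlapping groups of buses. From arbitrary initial gains, one independent semidefinite program per group then yields certified gains, and the total increase exceeds the centralized optimum by at most an explicit amount. On planar networks with line angles at most $\bar\theta\le45^\circ$, the best worst-case excess attainable by tests of radius $r$, per unit of total line weight, is shown to be $\min\{\bar\theta^2,\bar\theta/r\}$ up to absolute constants. The proposed certificate attains this order, whereas line-wise certificates remain at order $\bar\theta^2$.
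\end{abstract}

\section{Introduction}

As inverter-based resources (IBRs) replace synchronous machines, a small-signal study involves more controllers, and often no single party knows all of them. Decentralized certificates respond by replacing a global eigenvalue computation with many small tests \cite{pates,haberle,huang}. Such tests can reject stable systems. An operator who adopts them therefore needs to know how much extra control effort they demand, and how quickly this effort falls when each test may see more of the grid.

Recent certificates for lossless networks depend explicitly on the network state. Niehues et al.\ \cite{niehues} bound the voltage droop gain of each bus in terms of its incident lines. Wang et al.\ \cite{wang} treat the inverse gain $1/k_{q,i}$ as a budget, divide it among the lines at bus $i$, and test each line separately. Ba\v{c}i\'c et al.\ \cite{bacic} prove that stability is equivalent to positive definiteness of one network-wide matrix, going beyond the sufficient conditions of \cite{schiffer}. They reduce this matrix to a sum $\Upsilon+\Upsilon_{\rm cycle}$, where $\Upsilon$ is sparse and $\Upsilon_{\rm cycle}\succeq0$ involves all cycles of the network, and obtain sufficient criteria by dropping the second term. They find that this term barely moves the stability boundary in three IEEE test cases. These works leave open whether local tests can recover the cycle term when it does matter, with an accuracy independent of the network size.

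In this paper, we keep the model of \cite{wang} and replace its line tests by tests on overlapping sets of buses, called \emph{windows} (Theorem~\ref{thm:cert}). The conditions of \cite{wang} and \cite{niehues}, apart from their boundary cases, and the condition $\Upsilon\succ0$ of \cite{bacic} are special cases. We then give an explicit way to share the lines among the windows, after which the windows need no coordination. Each solves one semidefinite program, and each bus adds up the answers. The resulting gains are certified even if the initial gains were unstable, and the total budget added is within an explicit error of the least that a centralized operator would need (Theorem~\ref{thm:tuning}). This holds for every connected topology, all susceptances and voltage magnitudes, and all line angles below $90^\circ$. For buses placed in a space of any dimension, and for networks that exclude a fixed minor, the error per unit of line weight decays as the inverse of the window size.

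On planar networks this rate cannot be improved. For line angles at most $\bar\theta\le45^\circ$, the best certificate of radius $r$ has a worst-case excess budget of order $\min\{\bar\theta^2,\bar\theta/r\}$ per unit of line weight (Theorem~\ref{thm:law}). The network state thus determines the useful radius. Line-wise tests with optimized allocations are optimal in order up to $r\approx1/\bar\theta$, and beyond that radius windows gain a factor of order $r\bar\theta$. All of our error bounds concern sums of budgets, over a window or over the network. We do not claim that the change at every individual bus is small.

Our work also relates to the cluster certificates of Rathnayake and Geng \cite{rathnayake}, in which the size of the tests is a design choice. Their small-angle approximation removes the coupling between angles and voltages that is studied here. Peng and Liu \cite{peng} formalize the conservatism forced by an information structure, and Theorem~\ref{thm:law} evaluates a quantity of this kind. Several of our tools are classical. Sums of small semidefinite blocks appear in \cite{agler}, quadratic partitions of unity in the IMS localization formula \cite{cycon}, and Gaussian sampling from a semidefinite solution in \cite{gw}. The lower bound uses Angluin's covering argument \cite{angluin}; see \cite{ruozzi} for covers of positive definite matrices. The IMS formula is not sufficient here, because its error term involves the squared angle deviations, which no voltage budget controls. We remove this term with an oscillating test vector, in the spirit of the wave-like test functions of the calculus of variations \cite{dacorogna}.

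Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:example} compares the certificates on an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

The network is a connected simple graph $(V,E)$ with $n\ge2$ buses. We write $j\sim i$ if $\{i,j\}\in E$, and $\ii$ for the imaginary unit. A real quadratic form is extended to complex vectors by $H(z):=H(\Re z)+H(\Im z)$, which preserves nonnegativity.

\subsection{Diagonal Corrections}

\begin{lemma}[Semidefinite Duality]\label{lem:dual}
For every real symmetric matrix $A$,
\[
\min\Big\{\sum_i\epsilon_i:\ \epsilon\ge0,\ A+\diag(\epsilon)\succeq0\Big\}
=\max\big\{-\mathrm{tr}(AX):\ X\succeq0,\ X_{ii}\le1\ \text{for all } i\big\}.
\]
\end{lemma}
\begin{proof}
The two programs are dual to each other and both are strictly feasible. Hence their values agree and are attained \cite{vb}.
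\end{proof}

\subsection{A Gaussian Estimate}

For $t\in\R$ and $\alpha>0$, define
\begin{equation}\label{eq:R}
R_{t,\alpha}(x_1,x_2,y):=\frac{2(1-\cos\alpha y)}{\alpha^2}-y^2
+2t(x_1+x_2)\Big(\frac{\sin\alpha y}{\alpha}-y\Big)+2x_1x_2(1-\cos\alpha y).
\end{equation}

\begin{lemma}[Mean Remainder]\label{lem:gauss}
If $(x_1,x_2,y)$ is a centered Gaussian vector with $\E x_1^2\le1$ and $\E x_2^2\le1$, then
$\E R_{t,\alpha}(x_1,x_2,y)\le(3+4t^2)\,\alpha^2\,\E y^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\subsection{Window Systems}

\begin{definition}[Window System]
A \emph{window system} is a finite family of sets $U\subseteq V$ with weights $\chi_U:V\to[0,1]$, such that $\chi_U$ vanishes outside $U$ and $\sum_U\chi_U(i)^2=1$ for every bus $i$. Its \emph{slope} on the line $e=\{i,j\}$ is the number $\varepsilon_e\ge0$ given by
\begin{equation}\label{eq:slope}
\varepsilon_e^2:=\sum_U\big(\chi_U(i)-\chi_U(j)\big)^2=2-2\sum_U\chi_U(i)\chi_U(j).
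\end{equation}
\end{definition}

Large windows allow small slopes. The following constructions are standard and do not depend on the network state.

\begin{lemma}[Windows with Small Slope]\label{lem:windows}\leavevmode
\begin{enumerate}[i.]
\item Place the buses anywhere in $\R^d$, and let $\ell_e$ be the distance between the ends of line $e$. For every $D>0$ there is a window system with $\varepsilon_e\le\pi\ell_e/D$, in which each window lies in a cube of side $D$ and each bus lies in at most $2^d$ windows.
\item For every $h$ there is a constant $C_h$ with the following property. If the graph has no $K_h$ minor, then for every $\varrho\ge1$ there is a system of at most $n$ windows with $\varepsilon_e\le C_h/\varrho$, in which each window lies within $\varrho$ hops of some bus. The case $h=5$ includes all planar graphs.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:windows}.
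\end{proof}

\section{Network Model}\label{sec:model}

We use the model of \cite{wang}, written in state-space form. The \emph{network state} consists of the steady-state phasors $v_i=|v_i|e^{\ii\theta_i}\ne0$. The angle differences $\theta_{ij}=\theta_i-\theta_j$ are taken in $(-\pi,\pi]$, and we assume throughout that
\begin{equation}\label{eq:c0}
c_0:=\min_{\{i,j\}\in E}\cos\theta_{ij}>0.
\end{equation}

\subsection{Inverter-Based Resource (IBR) Model}

Let $\phi_i=\Delta\theta_i$ and $x_i=\Delta\ln|v_i|$, and let $\Delta P_i$ and $\Delta Q_i$ be the incremental power injections. Every bus hosts a grid-forming inverter with filtered droop control,
\begin{equation}\label{eq:ibr}
\dot\phi_i=\omega_i,\qquad
\tau_{\omega,i}\dot\omega_i=-\omega_i-k_{p,i}\Delta P_i,\qquad
\tau_{v,i}\dot x_i=-x_i-k_{q,i}\Delta Q_i,
\end{equation}
where all gains and time constants are positive. The \emph{budget} of bus $i$ is $\kappa_i:=1/k_{q,i}$. When budgets are changed, the network state is held fixed, as is the case when the set points equal the steady-state values.

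\subsection{Line Model}

A lossless line $e=\{i,j\}$ with susceptance $b_e>0$ carries the flows
\[
P_{ij}=b_e|v_i||v_j|\sin\theta_{ij},\qquad Q_{ij}=b_e|v_i|^2-b_e|v_i||v_j|\cos\theta_{ij}.
\]
Orient the line from $i$ to $j$ and put
\[
g_e:=b_e|v_i||v_j|\cos\theta_{ij},\quad t_e:=\tan\theta_{ij},\quad w_e:=g_e(1+t_e^2),\quad y_e:=\phi_i-\phi_j,\quad u_e:=x_i+x_j.
\]
We call $g_e>0$ the \emph{weight} of the line. The flows are the derivatives of $\frac12b_e|v_i-v_j|^2$ with respect to $\theta_i$ and $\ln|v_i|$. The line Jacobian is therefore symmetric, with quadratic form
\[
J_e=g_e\big(y_e^2+2t_ey_eu_e-u_e^2\big)+2b_e\big(|v_i|^2x_i^2+|v_j|^2x_j^2\big).
\]
Completing the square, and using $u_e^2=2x_i^2+2x_j^2-(x_i-x_j)^2$, gives $J_e=N_e-d_{ij}x_i^2-d_{ji}x_j^2$, where
\begin{equation}\label{eq:N}
N_e(\phi,x):=g_e(y_e+t_eu_e)^2+w_e(x_i-x_j)^2\ge0,\qquad d_{ij}:=2\big(P_{ij}\tan\theta_{ij}-Q_{ij}\big).
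\end{equation}
The form $N_e$ does not depend on the orientation. It describes the line after a loop shift that makes it passive.

\subsection{Interconnection Model}

Each injection is the sum of the flows leaving the bus. Define the \emph{surplus} $m_i$ and the form $H$ by
\begin{equation}\label{eq:H}
m_i:=\kappa_i-\sum_{j\sim i}d_{ij},\qquad
H(\phi,x):=\sum_eJ_e+\sum_i\kappa_ix_i^2=\sum_eN_e+\sum_im_ix_i^2.
\end{equation}
We call the network \emph{stable} if the linear closed loop is asymptotically stable modulo a common shift of all angles. The following criterion is the droop case of \cite[Theorem~1]{bacic}.

\begin{lemma}[Exact Centralized Criterion]\label{lem:exact}
The network is stable if and only if $H(\phi,x)>0$ for all $(\phi,x)$ other than those with $x=0$ and $\phi$ constant.
\end{lemma}
\begin{proof}
A short proof is included in Appendix~\ref{app:exact}.
\end{proof}

Our bounds involve the total weight and the total loading,
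\[
W:=\sum_eg_e,\qquad S:=\sum_eg_et_e^2=\sum_{\{i,j\}\in E}P_{ij}\tan\theta_{ij}.
\]

\section{Decentralized Stability Certificate}\label{sec:main}

\subsection{Main Results}

In the certificate, each line lends shares of $N_e$ to the windows that contain it. Each window converts its shares into credits for its buses, and a credit may be negative.

\begin{theorem}[Window Certificate]\label{thm:cert}
Consider the model of Section~\ref{sec:model} under \eqref{eq:c0}, and a finite family of windows $U\subseteq V$. Let $s_{e,U}\ge0$, for $e\subseteq U$, satisfy $\sum_Us_{e,U}\le1$, and let $\nu_{i,U}\in\R$ for $i\in U$. Suppose that
\begin{align}
\sum_{e\subseteq U}s_{e,U}N_e(\phi,x)&\ge\sum_{i\in U}\nu_{i,U}\,x_i^2&&\text{for every window $U$ and all $(\phi,x)$,}\label{eq:window}\\
m_i+\sum_{U\ni i}\nu_{i,U}&>0&&\text{for every bus $i$.}\label{eq:bus}
\end{align}
Then the network is stable, for all positive $k_{p,i}$, $\tau_{\omega,i}$ and $\tau_{v,i}$.
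\end{theorem}

\begin{remark}[Earlier certificates]\label{rem:earlier}
With no windows, \eqref{eq:bus} reads $m_i>0$, the strict form of the droop bound in \cite{niehues}.

Next let the windows be the single lines, with full shares. The line condition of \cite[Theorem~2]{wang}, with allocations $d_e\ge0$ and $\sum_{e\ni i}d_e=\kappa_i$, states that $J_e+d_e(x_i^2+x_j^2)\ge0$. This is \eqref{eq:window} with $\nu_{i,e}=d_{ij}-d_e$, and \eqref{eq:bus} then holds after an arbitrarily small increase of all budgets. Some strictness is needed, since on two buses equality in that line condition gives $H$ a second null direction.

With freely chosen credits, single-line windows certify exactly the condition $\Upsilon\succ0$ of \cite[Corollary~1]{bacic}, where
\[
x^\top\Upsilon x=\sum_ew_e(x_i-x_j)^2+\sum_im_ix_i^2.
\]
In one direction, minimize each inequality \eqref{eq:window} over $y_e$ and add. In the other, $\Upsilon\succ0$ has a positive lowest eigenvector $\xi$ by the Perron--Frobenius theorem, and $\Upsilon\xi>0$ entrywise. For any $\xi>0$ with $\Upsilon\xi>0$, the credits $\nu_{i,e}=w_e(1-\xi_j/\xi_i)$ satisfy \eqref{eq:bus}. They also satisfy \eqref{eq:window}, whose two sides differ by at least $w_e\xi_i\xi_j(x_i/\xi_i-x_j/\xi_j)^2$.
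\end{remark}

Our main result is that nearly optimal shares and credits can be found without coordination. Fix a window system, and write $\chi_i=\chi_U(i)$ when the window is clear. With $\hat g_{ij}:=g_e(1+2t_e^2)$ for $e=\{i,j\}$, define
\begin{equation}\label{eq:F}
F_U(\phi,x):=\sum_{e=\{i,j\}}\chi_i\chi_jN_e+\sum_{i\in U}\mu_{i,U}x_i^2,\qquad
\mu_{i,U}:=\chi_i^2m_i+\chi_i\sum_{j\sim i}\hat g_{ij}(\chi_i-\chi_j).
\end{equation}
Window $U$ solves the semidefinite program
\begin{equation}\label{eq:program}
\delta_U:=\min\Big\{\sum_{i\in U}\epsilon_{i,U}:\ \epsilon_{i,U}\ge0,\quad F_U(\phi,x)+\sum_{i\in U}\epsilon_{i,U}x_i^2\ge0\ \text{ for all }(\phi,x)\Big\}.
\end{equation}
This program uses only the budgets in $U$ and the state of the lines that touch $U$. It is feasible because $N_e\ge0$. From the minimizers, bus $i$ forms the increment
\begin{equation}\label{eq:increment}
\Delta\kappa_i:=\sum_{U\ni i}\epsilon_{i,U}+\frac12\sum_{j\sim i}\hat g_{ij}\,\varepsilon_{\{i,j\}}^2.
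\end{equation}
We compare it with the best centralized retuning,
\[
\OPT:=\inf\Big\{\sum_iz_i:\ z\ge0,\ \text{the budgets }\kappa+z\text{ make the network stable}\Big\}.
\]

\begin{theorem}[Near-Optimal Local Retuning]\label{thm:tuning}
Consider the model of Section~\ref{sec:model} under \eqref{eq:c0}, with arbitrary positive budgets $\kappa$ and any window system. Let $\Lambda:=\sum_eg_e\varepsilon_e^2$.
\begin{enumerate}[i.]
\item All budgets with $\kappa_i'>\kappa_i+\Delta\kappa_i$ for every $i$ are certified by Theorem~\ref{thm:cert}.
\item The total increment satisfies
\begin{equation}\label{eq:mainbound}
\sum_i\Delta\kappa_i\ \le\ \OPT+\frac{8}{c_0}\sqrt{S\Lambda}+\frac{2}{c_0^2}\Lambda.
\end{equation}
\item If the network is stable with the budgets $\kappa$, then every window satisfies
\begin{equation}\label{eq:localbound}
\delta_U\le\frac8{c_0}\sqrt{S_U\Lambda_U},\qquad\text{where}\quad
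S_U:=\sum_e\chi_i\chi_jg_et_e^2,\quad \Lambda_U:=\sum_eg_e(\chi_i-\chi_j)^2.
\end{equation}
\end{enumerate}
\end{theorem}

By part iii, a single window that violates \eqref{eq:localbound} proves that the whole network is not stable. Inserting Lemma~\ref{lem:windows} into \eqref{eq:mainbound} gives explicit rates.

\begin{corollary}[Size-Independent Rates]
Let $\bar t:=(S/W)^{1/2}$. For the windows of Lemma~\ref{lem:windows},
\[
\frac1W\Big(\sum_i\Delta\kappa_i-\OPT\Big)\le\frac{8\,\bar t\,\varepsilon}{c_0}+\frac{2\varepsilon^2}{c_0^2}.
\]
For cubes of side $D$ in any dimension, $\varepsilon=\pi\bar\ell/D$ with $\bar\ell^2:=W^{-1}\sum_eg_e\ell_e^2$. For windows of radius $\varrho$ in a network without a $K_h$ minor, $\varepsilon=C_h/\varrho$.
\end{corollary}

To compare with all other local methods, we use an anonymous version of locally checkable proofs \cite{goos}.

\begin{definition}[Local Certificate and Gap]\label{def:local}
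Attach arbitrary auxiliary labels to buses and lines. The \emph{$r$-view} of a bus is the subnetwork induced by the buses within $r$ hops of it, rooted at that bus, together with its susceptances, network state, controller parameters and labels. An \emph{$r$-local certificate} is a set of accepted views that is closed under isomorphism. It \emph{certifies} a network if some labeling makes all views accepted, and it is \emph{sound} if every network it certifies is stable. Its \emph{gap} on a stable network with budgets $\kappa$ is the infimum of $\sum_i|\kappa_i'-\kappa_i|$ over all budgets $\kappa'$ that it certifies.
\end{definition}

The labels may be computed centrally and may have any size. The allocations $d_e$ of \cite{wang} are an example.

\begin{theorem}[Cost of Locality on Planar Networks]\label{thm:law}
There are absolute constants $c,C>0$ such that the following holds for the model of Section~\ref{sec:model}, for every $\bar\theta\in(0,\pi/4]$ and every integer $r\ge1$.
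\begin{enumerate}[i.]
\item Theorem~\ref{thm:cert} yields a sound $r$-local certificate whose gap is at most $C\,W\min\{\bar\theta^2,\bar\theta/r\}$ on every stable planar network with $|\theta_{ij}|\le\bar\theta$ on all lines.
\item There is a stable planar network with $|\theta_{ij}|\le\bar\theta$ on all lines, unit voltage magnitudes and at most four lines per bus, on which every sound $r$-local certificate has gap at least $c\,W\min\{\bar\theta^2,\bar\theta/r\}$. If $r$ exceeds a threshold that depends only on $\bar\theta$, the angle differences can be chosen to sum to zero around every cycle.
\end{enumerate}
\end{theorem}

\begin{remark}[Gain over line-wise tests]\label{rem:gain}
The condition $\Upsilon\succ0$ is a $1$-local certificate: label bus $i$ with $\xi_i$, and let it check $\xi_i>0$ and $(\Upsilon\xi)_i>0$. By part ii with $r=1$, all the earlier conditions in Remark~\ref{rem:earlier} have a worst-case gap of at least $cW\bar\theta^2$. By part i, the gap of the window certificate is $O(W\bar\theta/r)$.
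\end{remark}

\subsection{Proof of Theorems~\ref{thm:cert} and~\ref{thm:tuning}}

\subsubsection{Soundness}
Since $N_e\ge0$ and the shares of each line sum to at most one, adding the inequalities \eqref{eq:window} gives
\[
H(\phi,x)\ge\sum_i\Big(m_i+\sum_{U\ni i}\nu_{i,U}\Big)x_i^2.
\]
By \eqref{eq:bus}, this is positive if $x\ne0$. If $x=0$, then $H=\sum_eg_ey_e^2$, which is positive unless $\phi$ is constant. Lemma~\ref{lem:exact} now proves Theorem~\ref{thm:cert}.

\subsubsection{Certifying the retuned gains}
Take $s_{e,U}=\chi_U(i)\chi_U(j)$ and $\nu_{i,U}=-\mu_{i,U}-\epsilon_{i,U}$. By \eqref{eq:slope}, the shares of line $e$ sum to $1-\varepsilon_e^2/2\le1$. The constraint in \eqref{eq:program} is exactly \eqref{eq:window}. Again by \eqref{eq:slope},
\[
\sum_{U\ni i}\mu_{i,U}=m_i+\frac12\sum_{j\sim i}\hat g_{ij}\,\varepsilon_{\{i,j\}}^2,
\qquad\text{so}\qquad m_i+\sum_{U\ni i}\nu_{i,U}=-\Delta\kappa_i.
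\]
Keep these credits and raise each budget by more than $\Delta\kappa_i$. Then \eqref{eq:window} is unchanged and \eqref{eq:bus} holds. This proves part i of Theorem~\ref{thm:tuning}.

\subsubsection{An oscillating test vector}
To bound $\delta_U$, we turn a direction in which $F_U$ is negative into a test vector for $H$. The angle deviations in this direction can grow across the window, so we wrap them around a circle before cutting them off. For real $(\phi,x)$ and $\alpha>0$, put
\[
\phi_i':=\frac{\chi_i\,e^{\ii\alpha\phi_i}}{\ii\alpha},\qquad x_i':=\chi_i\,x_i\,e^{\ii\alpha\phi_i}.
\]
Both vanish outside $U$. We claim that
\begin{equation}\label{eq:identity}
H(\phi',x')=F_U(\phi,x)+\frac{\Lambda_U}{\alpha^2}+\sum_e\chi_i\chi_j\,g_e\,R_{t_e,\alpha}(x_i,x_j,y_e).
\end{equation}
Expanding \eqref{eq:N} gives $N_e=g_e(y_e^2+2t_ey_eu_e-2x_ix_j)+\hat g_{ij}(x_i^2+x_j^2)$. With $y_e'=\phi_i'-\phi_j'$ and $u_e'=x_i'+x_j'$, the corresponding terms of $N_e(\phi',x')$ are
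\begin{align*}
|y_e'|^2&=\frac{(\chi_i-\chi_j)^2}{\alpha^2}+\chi_i\chi_j\frac{2(1-\cos\alpha y_e)}{\alpha^2},&
\Re\big(\overline{y_e'}\,u_e'\big)&=\chi_i\chi_j\,u_e\frac{\sin\alpha y_e}{\alpha},\\
\Re\big(\overline{x_i'}\,x_j'\big)&=\chi_i\chi_j\,x_ix_j\cos\alpha y_e,&
|x_i'|^2&=\chi_i^2x_i^2.
\end{align*}
The second formula uses that $\overline{\phi_i'}x_i'$ and $\overline{\phi_j'}x_j'$ are purely imaginary. Comparing with \eqref{eq:R}, we obtain
\[
N_e(\phi',x')=\chi_i\chi_j\big[N_e(\phi,x)+g_eR_{t_e,\alpha}\big]+\frac{g_e(\chi_i-\chi_j)^2}{\alpha^2}
+\hat g_{ij}\big[\chi_i(\chi_i-\chi_j)x_i^2+\chi_j(\chi_j-\chi_i)x_j^2\big].
\]
Summing over all lines and adding $\sum_im_i\chi_i^2x_i^2$ proves \eqref{eq:identity}.

\subsubsection{Bounding one window}
Assume that the network is stable, so that $H\ge0$. Minimizing $F_U$ over $\phi$ amounts to minimizing $\sum_e\chi_i\chi_jg_e(y_e+t_eu_e)^2$. This least-squares problem has a solution $\phi=Tx$ that is linear in $x\in\R^U$. Its normal equations imply $\sum_e\chi_i\chi_jg_e\,y_e(y_e+t_eu_e)=0$. By the Cauchy--Schwarz inequality,
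\begin{equation}\label{eq:projection}
\sum_e\chi_i\chi_jg_e\,y_e^2\le\sum_e\chi_i\chi_jg_e\,t_e^2u_e^2\qquad\text{when }\phi=Tx.
\end{equation}
Write $F_U(Tx,x)=x^\top Ax$ with $A$ symmetric. The constraint in \eqref{eq:program} is then $A+\diag(\epsilon)\succeq0$. By Lemma~\ref{lem:dual}, there is a matrix $X\succeq0$ with $X_{ii}\le1$ and $\mathrm{tr}(AX)=-\delta_U$.

Let $x$ be a centered Gaussian vector with covariance $X$, let $\phi=Tx$, and set both to zero outside $U$. Then $\E F_U(\phi,x)=-\delta_U$. Since $\E u_e^2\le4$, inequality \eqref{eq:projection} gives $\sum_e\chi_i\chi_jg_e\,\E y_e^2\le4S_U$. We take expectations in \eqref{eq:identity} and apply Lemma~\ref{lem:gauss}, noting that $3+4t_e^2\le4/c_0^2$. This yields
\[
0\le\E H(\phi',x')\le-\delta_U+\frac{\Lambda_U}{\alpha^2}+\frac{16\,\alpha^2S_U}{c_0^2}.
\]
Taking the infimum over $\alpha>0$ proves part iii.

\subsubsection{Summing over the windows}
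Now let $\kappa$ be arbitrary, and let $z\ge0$ be such that $\kappa+z$ makes the network stable. Replacing $\kappa$ by $\kappa+z$ adds $\sum_i\chi_i^2z_ix_i^2$ to $F_U$. Hence adding $\chi_i^2z_i$ to a minimizer of \eqref{eq:program} for $\kappa+z$ gives a feasible point for $\kappa$. By part iii,
\[
\delta_U\le\sum_i\chi_U(i)^2z_i+\frac8{c_0}\sqrt{S_U\Lambda_U}.
\]
We have $\sum_US_U\le S$ and $\sum_U\Lambda_U=\Lambda$, so the Cauchy--Schwarz inequality gives
$\sum_U\delta_U\le\sum_iz_i+8\sqrt{S\Lambda}/c_0$. The last terms of \eqref{eq:increment} add up to $\sum_eg_e(1+2t_e^2)\varepsilon_e^2\le2\Lambda/c_0^2$. Taking the infimum over $z$ proves part ii. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:law}}

\subsubsection{Upper bound}
Suppose first that $r\bar\theta\le3$, and use the $1$-local certificate of Remark~\ref{rem:gain}. On a stable network, every $x\ne0$ satisfies
\[
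0<H(0,x)=x^\top\Upsilon x+\sum_eg_et_e^2u_e^2\le x^\top\Upsilon x+\sum_i\Big(2\sum_{e\ni i}g_et_e^2\Big)x_i^2.
\]
Adding $2\sum_{e\ni i}g_et_e^2$ to each budget therefore makes $\Upsilon$ positive definite. The gap is at most $4S\le4W\tan^2\bar\theta$, which has the required order because $\bar\theta^2\le3\bar\theta/r$.

Suppose next that $r\bar\theta>3$. Then $r\ge4$, and $\varrho:=\lfloor(r-1)/2\rfloor\ge r/4$. Use the windows of Lemma~\ref{lem:windows}.ii with $h=5$. On a stable network $\OPT=0$, so Theorem~\ref{thm:tuning} gives certified budgets at distance $O(W\bar\theta/r+W/r^2)=O(W\bar\theta/r)$.

It remains to express this test as in Definition~\ref{def:local}. Give the windows names. Label each bus with the names of its windows and its credits, and each line with the names of its windows and its shares. A bus accepts if the following hold:
\begin{itemize}
\item its inequality \eqref{eq:bus} is satisfied;
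\item on each incident line, the shares are nonnegative and sum to at most one, and each name also appears at both ends;
\item for each of its names, its connected component in the subgraph carrying that name lies within $r-1$ hops and satisfies \eqref{eq:window}.
\end{itemize}
All of this can be decided from the $r$-view. The rule is sound for arbitrary labels, by Theorem~\ref{thm:cert} with the components as windows. It accepts the labels constructed above, because $2\varrho\le r-1$ and \eqref{eq:window} passes from a window to its components. This proves part i.

\subsubsection{A family of cylinders}
Let $t:=\tan\bar\theta\le1$. We will choose an integer $L$ with
\begin{equation}\label{eq:L}
\max\{2r+2,\,640/t\}\le L\le\max\{6r,\,641/t\},
\end{equation}
and we put $\sigma:=\sqrt{t/L}\le t$. Fix an integer $M$ so large that
\begin{equation}\label{eq:M}
(M-1)\,t/4-45L\ge(M+1)\,t/8.
\end{equation}
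The buses are the pairs $(a,l)\in\{0,\dots,M\}\times\mathbb Z_L$, all with unit voltage magnitude. \emph{Axial} lines run from $(a,l)$ to $(a+1,l)$ and have angle difference $\bar\theta$. \emph{Ring} lines run from $(a,l)$ to $(a,l+1)$ and have angle difference $\vartheta_l$. We set $b_e=1/\cos\theta_{ij}$, so that $g_e=1$. The graph is planar, with $n=L(M+1)$ and $W\le2n$. Buses with $0<a<M$ are \emph{interior}, and the others are \emph{boundary} buses.

The ring angles must sum to a multiple of $2\pi$. We also require $|\vartheta_l|\le\bar\theta$ and
\begin{equation}\label{eq:ring}
\tan\vartheta_l=\lambda+\beta_l-\beta_{l+1},\qquad \sigma/2\le\lambda\le\sigma,\qquad|\beta_l|\le1/2,
\end{equation}
for some numbers $\lambda$ and $\beta_l$, $l\in\mathbb Z_L$. We use one of two choices.

For arbitrary $r$, let $L=\max\{2r+2,\lceil640/t\rceil\}$. The interval $[\arctan(\sigma/2),\arctan\sigma]$ has length at least $\sigma/4$, and $\sigma/4\ge2\pi/L$ because $tL\ge640>64\pi^2$. So it contains a multiple of $2\pi/L$. Take every $\vartheta_l$ equal to this multiple, and $\beta_l=0$.

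For $r$ large in terms of $\bar\theta$, let $L$ be the multiple of $3$ in $[2r+2,2r+4]$. The function $\psi\mapsto(\tan2\psi-2\tan\psi)/3$ vanishes at $0$ and is positive at $\bar\theta/2$. For large $r$ it therefore equals $\sigma$ at some $\psi\in(0,\bar\theta/2]$. Let $\vartheta_l$ repeat the pattern $(2\psi,-\psi,-\psi)$. Then \eqref{eq:ring} holds with $\lambda=\sigma$ and with $\beta_l$ repeating $(\beta,-\beta,0)$, where $\beta=(\tan2\psi+\tan\psi)/3<1/2$. In this case the angle differences sum to zero around every square and every ring, and hence around every cycle.

\subsubsection{Stability of the cylinder}
We claim that if $x$ vanishes on the boundary, then
\begin{equation}\label{eq:coercive}
\sum_eN_e(\phi,x)\ge\frac{t}{3L}\sum_ix_i^2.
\end{equation}
For $i=(a,l)$ write $\beta_i=\beta_l$ and $\tilde\phi_i=\phi_i+2\beta_ix_i$. Let $\tilde t_e=t$ on axial lines and $\tilde t_e=\lambda$ on ring lines, so that $t_e=\tilde t_e+\beta_i-\beta_j$ on every line. Then
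\[
\tilde z_e:=\tilde\phi_i-\tilde\phi_j+\tilde t_eu_e=(y_e+t_eu_e)+(\beta_i+\beta_j)(x_i-x_j).
\]
Since $|\beta_i+\beta_j|\le1$, we have $\tilde z_e^2+(x_i-x_j)^2\le3N_e$. It therefore suffices to prove
\begin{equation}\label{eq:reduced}
\frac tL\sum_ix_i^2\le\sum_e\tilde z_e^2+\sum_{e\ \rm axial}(x_i-x_j)^2.
\end{equation}
The unitary Fourier transform in $l$ splits \eqref{eq:reduced} into one inequality for each $L$th root of unity $\zeta$. Denote the Fourier coefficients by $x_a$ and $\tilde\phi_a$, with $x_0=x_M=0$. Put $\hat u_a=x_a+x_{a+1}$ and $(\nabla x)_a=x_a-x_{a+1}$ for $0\le a<M$. The axial and ring parts of $\tilde z$ become
\[
p_a=\tilde\phi_a-\tilde\phi_{a+1}+t\,\hat u_a\quad(0\le a<M),\qquad
q_a=(1-\zeta)\tilde\phi_a+\lambda(1+\zeta)x_a\quad(0\le a\le M).
\]
We must show that $(t/L)\|x\|^2\le\|p\|^2+\|q\|^2+\|\nabla x\|^2$.

If $\zeta=1$, then $\|q\|^2=4\lambda^2\|x\|^2\ge(t/L)\|x\|^2$.

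If $\zeta\ne1$, then $|1-\zeta|\ge2\sin(\pi/L)\ge4/L$, so $\|\tilde\phi\|\le\frac L4(\|q\|+2\sigma\|x\|)$. Extend $x$ by zero. Summation by parts gives
\[
\Big|\sum_{a=0}^{M-1}(\tilde\phi_a-\tilde\phi_{a+1})\,\overline{\hat u_a}\Big|
=\Big|\sum_{a=0}^M\tilde\phi_a\,\overline{(x_{a+1}-x_{a-1})}\Big|\le2\|\tilde\phi\|\,\|\nabla x\|.
\]
Pairing $p$ with $\hat u$ thus yields $t\|\hat u\|^2\le\|p\|\|\hat u\|+2\|\tilde\phi\|\|\nabla x\|$. Since $\|\hat u\|^2=4\|x\|^2-\|\nabla x\|^2$ and $L\sigma=\sqrt{tL}$, we obtain
\[
4t\|x\|^2\le t\|\nabla x\|^2+2\|p\|\|x\|+\frac L2\|q\|\|\nabla x\|+\sqrt{tL}\,\|x\|\|\nabla x\|.
\]
The last three terms are at most $t\|x\|^2+\|p\|^2/t$, $\frac L4(\|q\|^2+\|\nabla x\|^2)$ and $t\|x\|^2+\frac L4\|\nabla x\|^2$, respectively. Hence
\[
2t\|x\|^2\le\frac1t\|p\|^2+\frac L4\|q\|^2+\Big(t+\frac L2\Big)\|\nabla x\|^2.
\]
By \eqref{eq:L}, each coefficient on the right is at most $L$. This proves \eqref{eq:reduced}, and with it \eqref{eq:coercive}.

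Now choose the interior budgets so that
\begin{equation}\label{eq:choice}
m_i=-\frac t{4L}.
\end{equation}
These budgets are positive, because $d_{ij}=2(1-\cos\theta_{ij})/\cos^2\theta_{ij}\ge t_e^2$ gives $\kappa_i\ge2t^2-t/(4L)>0$. Normalize the angles by $\sum_i\phi_i=0$. On the subspace where $x$ vanishes on the boundary, \eqref{eq:coercive} gives $H\ge\frac14\sum_eN_e$, and it also shows that $\sum_eN_e$ vanishes only at the origin. A form that is positive definite on the kernel of a semidefinite form becomes positive definite when a large multiple of the latter is added (Finsler's lemma). We apply this with the semidefinite form $\sum_{i\ \rm boundary}x_i^2$. Thus large enough boundary budgets make the cylinder stable, and we fix such budgets.

\subsubsection{What a local certificate must demand}
Suppose that a sound $r$-local certificate certifies the cylinder with budgets $\kappa'$ and surpluses $m'$. For an integer $K\ge1$, form the cylinder with rings of length $KL$ by repeating all data and labels $K$ times. Since $L\ge2r+2$, each of its $r$-views is isomorphic to the corresponding view of the original cylinder. The long cylinder is therefore certified. By soundness and Lemma~\ref{lem:exact}, its form $H$ is nonnegative.

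Let $\alpha:=\pi/(KL\lambda)$. The oriented sum of the $t_e$ is zero around every square and equals $KL\lambda$ around every long ring. Hence there are unit complex numbers $\zeta_i$ on the long cylinder with $\zeta_j=\zeta_ie^{2\ii\alpha t_e}$ for every line from $i$ to $j$. Set $\phi_i=\zeta_i/(\ii\alpha)$ at all buses. Set $x_i=\zeta_i$ at interior buses and $x_i=0$ at boundary buses.

There are $4KL$ lines that touch the boundary. On each of them $|y_e|\le2|t_e|\le2$, $|u_e|\le1$ and $|x_i-x_j|\le1$, so $N_e\le11$. On every other line,
\[
N_e=4\Big(t_e\cos\alpha t_e-\frac{\sin\alpha t_e}{\alpha}\Big)^2+4(1+t_e^2)\sin^2\alpha t_e,
\]
which tends to zero uniformly as $K\to\infty$. There are at most $2nK$ such lines, so we can fix $K$ for which they contribute at most $KL$ in total. Dividing $H\ge0$ by $K$ gives
\begin{equation}\label{eq:necessary}
\sum_{i\ \rm interior}m_i'\ge-45L,
\end{equation}
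where the sum is over the original cylinder. By \eqref{eq:choice} and \eqref{eq:M},
\[
\sum_i|\kappa_i'-\kappa_i|\ge\sum_{i\ \rm interior}(m_i'-m_i)\ge\frac{(M-1)t}{4}-45L\ge\frac{nt}{8L}\ge\frac{Wt}{16L}.
\]
Finally, \eqref{eq:L} and $t\ge\bar\theta$ give $t/L\ge\min\{\bar\theta^2,\bar\theta/r\}/641$. This proves part ii. \hfill$\square$

\begin{remark}[Bus identifiers]
Consider a retuning rule in which each bus computes its new budget from its $r$-view, with distinct integer identifiers as the only labels. Suppose that the rule always produces a stable network. On both cylinders, draw the identifiers uniformly without repetition from $\{1,\dots,Kn\}$. Corresponding buses then have the same expected new budget. The inequality $H\ge0$ at the test vector above is linear in the budgets, so \eqref{eq:necessary} holds in expectation. Hence the same lower bound applies to such a rule for some assignment of identifiers.
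\end{remark}

\section{Numerical Example}\label{sec:example}

We compare the certificates on a network whose stability boundary has a closed form. Take any number of identical triangles, with buses numbered $1,2,3$ in each, and join bus $1$ of each triangle to bus $1$ of the next by an unloaded line. In every triangle the data are as follows.
\begin{itemize}
\item Grid state: unit voltage magnitudes, $\theta_{21}=\theta_{13}=30^\circ$ and $\theta_{23}=60^\circ$.
\item Line parameters: $b_e=10$ p.u.
\item Budgets: $\kappa_1$ at bus $1$, and $\kappa_2$ at buses $2$ and $3$.
\end{itemize}
To three decimals, $m_1=\kappa_1-6.188$ and $m_2=m_3=\kappa_2-23.094$. With equal voltage magnitudes, the line condition of \cite{wang} is $d_e\ge d_{ij}$. Both \cite{wang} and \cite{niehues} therefore require $\kappa_2\ge23.094$.

We apply Theorem~\ref{thm:cert} with the triangles as windows and full shares. On one triangle, oriented cyclically,
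\[
\min_\phi\sum_eg_e(y_e+t_eu_e)^2=\frac{\big(\sum_et_eu_e\big)^2}{\sum_e1/g_e}=3.094\,(x_1-x_2-x_3)^2.
\]
This is the term that single-line windows discard. The direction $x=(0,1,-1)$ decouples and has positive energy for all budgets. On vectors $(x_1,x_2,x_2)$, the test $\Upsilon\succ0$ and the window test become, respectively,
\[
\begin{bmatrix}\kappa_1+16.906&-23.094\\-23.094&2\kappa_2-23.094\end{bmatrix}\succ0
\qquad\text{and}\qquad
\begin{bmatrix}\kappa_1+20&-29.282\\-29.282&2\kappa_2-10.718\end{bmatrix}\succ0.
\]
For the window test, the credits are taken slightly above $-m_i$. This test is also necessary here, because the joining lines contribute nothing when the same perturbation is applied to all triangles. Table~\ref{tab:gains} lists the resulting limits, which do not depend on the number of triangles.

\begin{table}[h]
\centering
\caption{Upper limits of the certified voltage droop gains (p.u.)}\label{tab:gains}
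\begin{tabular}{lcc}
\toprule
Condition & Common gain $k_q$ & $k_{q,1}$ when $k_{q,2}=k_{q,3}=0.1$\\
\midrule
Wang et al.\ \cite{wang} & at most $0.0433$ & none certified\\
Niehues et al.\ \cite{niehues} & $0.0433$ & none certified\\
$\Upsilon\succ0$ \cite{bacic} & $0.0527$ & none certified\\
Theorem~\ref{thm:cert} with triangles & $0.0590$ & $0.0138$\\
Exact (Lemma~\ref{lem:exact}) & $0.0590$ & $0.0138$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For lossless networks of droop-controlled inverters with line angles below $90^\circ$, independent computations on overlapping windows produce certified gains whose total added budget is within an explicit error of the centralized optimum. On planar networks with line angles at most $\bar\theta\le45^\circ$, restricting the tests to radius $r$ costs a total budget of order $W\min\{\bar\theta^2,\bar\theta/r\}$ in the worst case. We have not optimized the constants, and particular networks may lose much less. The proofs use the symmetry of the line Jacobians and do not cover lossy or dynamic lines.

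\section{AI Usage Disclosure}

This manuscript, including its proofs, was produced by an AI system. The numbers in Section~\ref{sec:example} were evaluated from the formulas shown there, and no simulations were run.

\appendix

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Put $\gamma=\E y^2$, $G=e^{-\alpha^2\gamma/2}$, $p_k=\E[x_ky]$ and $\rho=\E[x_1x_2]$. Then $|p_k|\le\sqrt\gamma$ and $|\rho|\le1$. The Gaussian characteristic function and integration by parts give
\[
\E\cos\alpha y=G,\qquad\E[x_k\sin\alpha y]=\alpha p_kG,\qquad\E[x_1x_2\cos\alpha y]=(\rho-\alpha^2p_1p_2)G.
\]
Therefore
\[
\E R_{t,\alpha}=\frac{2(1-G)}{\alpha^2}-\gamma+(1-G)\big(2\rho-2t(p_1+p_2)\big)+2\alpha^2p_1p_2G.
\]
The trapezoidal rule overestimates the integral of a convex function, so
\[
\frac{2(1-G)}{\alpha^2}=\int_0^\gamma e^{-\alpha^2s/2}\,ds\le\frac{\gamma(1+G)}2.
\]
It follows that
\[
\E R_{t,\alpha}\le(1-G)\Big(-\frac\gamma2+4|t|\sqrt\gamma+2\Big)+2\alpha^2\gamma\le(1-G)(8t^2+2)+2\alpha^2\gamma.
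\]
The bound $1-G\le\alpha^2\gamma/2$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:windows}}\label{app:windows}

Regard $\chi(i)=(\chi_U(i))_U$ as a unit vector, so that $\varepsilon_e=\|\chi(i)-\chi(j)\|$. In both parts, the windows are the nonempty supports of the coordinates of $\chi$.

For part i, let $f(s)=\cos(\pi s/D)$ for $|s|\le D/2$, and $f(s)=0$ otherwise. The vector $\Psi(s)=(f(s-kD/2))_{k\in\mathbb Z}$ is nonnegative, has unit length and has at most two nonzero entries. As $s$ varies, it moves with speed $\pi/D$. For a bus at position $(s_1,\dots,s_d)$, set $\chi(i)=\Psi(s_1)\otimes\dots\otimes\Psi(s_d)$. This vector has at most $2^d$ nonzero entries, and each coordinate is supported in a cube of side $D$. If bus $j$ is at $(s_1',\dots,s_d')$, put $\rho_k=\langle\Psi(s_k),\Psi(s_k')\rangle\in[0,1]$. Then
\[
\varepsilon_e^2=2\Big(1-\prod_k\rho_k\Big)\le\sum_k2(1-\rho_k)=\sum_k\|\Psi(s_k)-\Psi(s_k')\|^2\le\frac{\pi^2\ell_e^2}{D^2}.
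\]

For part ii, we use the following consequence of \cite[Theorem~3]{abraham}, which improves the constants of \cite{kpr}. For every $h$ there is $\eta_h>0$ such that, for every graph without a $K_h$ minor and every $\varrho>0$, there is a random partition $\mathcal P$ of the vertices with two properties. Any two vertices in the same part are at most $\varrho$ hops apart in the graph. For each vertex, the ball of radius $\eta_h\varrho$ around it lies in one part with probability at least $1/2$.

We smooth this partition in the manner of \cite{leenaor}. For $B\subseteq V$, let
\[
f_B(i)=\min\Big\{1,\frac{\mathrm{dist}(i,V\setminus B)}{\eta_h\varrho}\Big\},\qquad
\Phi(i)=\Big(\sqrt{\Pr[B\in\mathcal P]}\;f_B(i)\Big)_{B\subseteq V},
\]
where the distance to the empty set is infinite. The second property gives $\|\Phi(i)\|^2\ge1/2$. For adjacent $i$ and $j$, we have $|f_B(i)-f_B(j)|\le1/(\eta_h\varrho)$, and this difference is nonzero for at most two parts of any partition. Hence $\|\Phi(i)-\Phi(j)\|^2\le2/(\eta_h\varrho)^2$. The unit vectors $\hat\Phi(i)=\Phi(i)/\|\Phi(i)\|$ therefore satisfy
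\[
\|\hat\Phi(i)-\hat\Phi(j)\|^2\le\frac{\|\Phi(i)-\Phi(j)\|^2}{\|\Phi(i)\|\,\|\Phi(j)\|}\le\frac4{(\eta_h\varrho)^2}.
\]
Finally, assign each set $B$ that occurs with positive probability to one of its buses. Let $\chi_k(i)$ be the Euclidean norm of the entries of $\hat\Phi(i)$ whose sets are assigned to bus $k$. Then $\sum_k\chi_k(i)^2=1$, and $\chi_k$ is supported within $\varrho$ hops of $k$. By the reverse triangle inequality, this grouping does not increase distances. The claim follows with $C_h=2/\eta_h$.

\subsection{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

We work modulo common shifts of the angles. By \eqref{eq:H}, $\partial H/\partial\phi_i=2\Delta P_i$ and $\partial H/\partial x_i=2(\Delta Q_i+\kappa_ix_i)$. Along \eqref{eq:ibr}, the energy $\mathcal E=H(\phi,x)+\sum_i\tau_{\omega,i}\omega_i^2/k_{p,i}$ satisfies
\[
\dot{\mathcal E}=-2\sum_i\Big(\frac{\omega_i^2}{k_{p,i}}+\kappa_i\tau_{v,i}\dot x_i^2\Big)\le0.
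\]
Suppose that $H$ is positive definite. On a trajectory with $\dot{\mathcal E}\equiv0$ we have $\omega\equiv0$ and $\dot x\equiv0$. The gradient of $H$ then vanishes, so the state is zero. LaSalle's principle gives asymptotic stability.

Conversely, suppose that the network is stable. Along every trajectory $\mathcal E$ is nonincreasing and tends to zero, so $\mathcal E\ge0$ and hence $H\ge0$. If $H(\phi,x)=0$, then the gradient of $H$ vanishes at $(\phi,x)$. Together with $\omega=0$, this point is an equilibrium, and by stability it is the zero state.

\end{document}
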